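\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Exa}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sK}{{\sf K}}
\newcommand{\sX}{{\sf X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\avi}{\frac{1}{m}\sum_{i=1}^m}

\title{Approximate Performative Stability from Agent Inertia:\\ Aligned Losses and Arbitrary Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

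\begin{abstract}
This paper studies greedy deployment of stochastic gradient descent against strategic agents who carry their features from round to round and move to a best response at rate $p$. Their costs are arbitrary, so the induced distribution may be discontinuous in the model. The model is smooth with bounded gradients and may be non-convex. The loss must be \emph{aligned}, that is, affine in each agent's benefit; the misclassification probability is the main example. We obtain three results. First, suppose that the revision rates are comparable and that no agent who helps the learner revises faster than one who opposes it. With $K$ rounds, batch size $B$ and a suitable constant step size, the model and the population at a random round form an approximate equilibrium: in expectation, the agents' regret is ${\cal O}(1/\sqrt{pK})$ and the learner's squared gradient is ${\cal O}(1/\sqrt{pK}+p+(p/B)^{1/3})$. The bounds do not involve the sensitivity, the dimension or the number of agents. Second, a high-dimensional instance with linear benefits shows that the residual $p+(p/B)^{1/3}$ is sharp for every constant step size. Third, the guarantee can fail when the order of the rates is reversed, even with large batches, and it can fail for every $C^2$ loss that is not affine in the acceptance probability.
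\end{abstract}

\section{Introduction}
A classifier that decides who receives a loan changes the applications that it later sees. Performative prediction \citep{perdomo} describes this by a map from the model $\theta$ to a data distribution ${\cal D}(\theta)$, and calls a model \emph{performatively stable} if it is optimal for the data that it induces. A basic question is whether ordinary training reaches such a model.

\citet{liwai22} posed this question for agents who have a state. Their main example has $m$ strategic agents, a fraction $p$ of whom react in each round, while the learner takes one stochastic gradient step and deploys the result. They proved an ${\cal O}(1/k)$ rate when the loss is $\mu$-strongly convex and $L$-smooth, and ${\cal D}$ is $\epsilon$-Lipschitz with \emph{sensitivity} $\epsilon<\mu/L$. For non-convex losses, their bound has a bias that depends on the distribution shift. In both cases, the agents' memory is a source of error that the step size must overcome.

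The sensitivity condition is restrictive in strategic classification itself. An agent who weighs a bounded reward against a cost typically has a non-concave utility, unless the cost is steep. Its best response then jumps, so that $\epsilon=\infty$, and stable models need not exist \citep{jagadeesan}. For a minimal example, let
\begin{equation}\label{eq:toy}
\text{each agent choose } x\in\{-1,1\} \text{ to maximize } \theta x, \qquad \text{while the learner's loss is } \theta x .
\end{equation}
If all agents respond at once and break ties alike, the population gradient is $\pm1$ whatever the learner deploys. There is an equilibrium, namely $\theta=0$ with an evenly split population, but that population is not ${\cal D}(\theta)$ for any $\theta$. Agents with memory can hold such a split. This suggests a different question: \emph{can the agents' memory take the place of the sensitivity condition?} We show that it can for a natural class of losses, and we determine how well. The contributions are as follows.
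\begin{itemize}[leftmargin=6mm]
\item We consider smooth models with bounded gradients and losses that are affine in each agent's benefit. For agents with a common revision rate $p$ and \emph{arbitrary costs}, we prove that unmodified greedy deployment reaches an approximate first-order equilibrium (Theorem~\ref{th:main}). The squared gradient falls to ${\cal O}(p+(p/B)^{1/3})$, where $B$ is the batch size, so slower agents give a better equilibrium. The result extends to comparable unequal rates, provided that agents who help the learner are no faster than agents who oppose it. The proof shows that the population acts as the momentum variable of a heavy ball method on a nonsmooth potential.
\item We prove a matching lower bound for every $p$, every $B$ and every constant step size (Theorem~\ref{th:floor}). The instance has linear benefits, and its dimension grows with the horizon. With one sample per round, the worst-case residual is therefore of exact order $p^{1/3}$.
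\item We show that neither structural condition can be dropped. If the helping agents are faster by any fixed factor, the gradient can stay bounded away from zero, however small $p$ is, for all sufficiently large populations and batches (Theorem~\ref{th:order}). For each non-affine $C^2$ loss of the acceptance probability, there is an unregularized instance with no approximate equilibrium (Theorem~\ref{th:loss}).
\end{itemize}
In \S\ref{sec:model} we set up the model, in \S\ref{sec:result} we state the results, and in \S\ref{sec:pf} we reduce Theorem~\ref{th:main} to four lemmas. The appendices contain all remaining proofs.

\paragraph{Related Works}
Convergence under $\epsilon<\mu/L$ was established by \citet{perdomo} and \citet{mendler}. Stateful populations were studied under Lipschitz conditions by \citet{brown}, \citet{liwai22} and \citet{ray}. For non-convex losses and memoryless agents, \citet{liwai24} bound the squared gradient of greedy deployment by ${\cal O}(1/\sqrt K)$ plus a bias that grows with $\epsilon$. Their losses need not be aligned, but their bound is void for $\epsilon=\infty$. For general distribution maps, finding a stable model is PPAD-hard just above the threshold $\mu/L$ \citep{anag26}. \citet{farina} avoid all assumptions on the population, stateful or not, by showing that the \emph{mixture} or sequence of models produced by a no-regret learner is stable. That notion permits a large gradient in every round, as in \eqref{eq:toy}. Our guarantee concerns one deployed model and the population that faces it. We know of no earlier finite-time guarantee of this kind for greedy deployment with arbitrary costs.

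Within strategic classification \citep{hardt}, \citet{jagadeesan} restore continuity by adding noise to the agents' perception, and \citet{zrnic} study the relative speed of learner and agents. \citet{conger} analyze coupled gradient flows in which the population shares or opposes the learner's objective. Our agents follow a discrete form of the best response dynamics of \citet{gilboa}.

Several of our tools are borrowed. The potential comes from the envelope theorem \citep{milgrom}; maximizing out independent players is also used for team games \citep{anag23,hollender}. Adding kinetic to potential energy is the classical way to analyze the heavy ball method of \citet{polyak}. Nonsmooth momentum methods were analyzed asymptotically by \citet{rusz}, for weakly convex functions by \citet{mai}, and with randomly scaled steps by \citet{zhang}. Here the potential is not weakly convex, the steps are not rescaled, and the sampling noise enters the position without passing through the momentum. This last feature produces the exponent $1/3$.

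\paragraph{Notations}
The norm is Euclidean and $\nabla$ acts on $\theta$. We write $e_j$ for the $j$th basis vector and $[\theta]_+$ for the coordinatewise positive part. Given a horizon $K$, the index $\sK$ is uniform on $\{0,\dots,K-1\}$ and independent of everything else. All maps are assumed measurable.

\section{Greedy Deployment with Inertial Agents}\label{sec:model}
There are $m$ agents with features in a set $\sX$. Under the model $\theta\in\RR^d$, agent $i$ has a \emph{benefit} $u_i(\theta;x)$ and a \emph{cost} $c_i:\sX\to\RR\cup\{+\infty\}$. Its utility, optimal utility and regret are
\[
U_i(\theta;x)=u_i(\theta;x)-c_i(x),\qquad W_i(\theta)=\max_{x\in\sX}U_i(\theta;x),\qquad \Gamma_i(\theta;x)=W_i(\theta)-U_i(\theta;x).
\]
We ask only that the maximum is finite and attained, and that the initial feature $x_i^0$ has finite cost. This is what we mean by arbitrary costs. Fix any selection $b_i(\theta)$ of a maximizer. The distribution ${\cal D}(\theta)$ is that of a uniformly chosen agent who presents $b_i(\theta)$.

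The learner incurs the loss $\ell_i(\theta;x)$ on agent $i$, where the index $i$ carries the label. It does not know the costs, and it runs the greedy scheme of \citet{mendler} and \citet{liwai22}.

\begin{center}
\fbox{\begin{minipage}{.9\linewidth}
\underline{\textbf{Algorithm 1: Greedy Deployment}}\vspace{.1cm}

\textbf{Input}: model $\theta_0$, features $x^0=(x_1^0,\dots,x_m^0)$, step size $\gamma>0$, batch size $B\ge1$.\vspace{.1cm}

\textbf{For} $k=0,1,\dots,K-1$:
\begin{enumerate}[leftmargin=9mm,itemsep=0pt]
\item The \emph{agents} see $\theta_k$ and revise their features from $x^k$ to $x^{k+1}$.
\item The \emph{learner} draws fresh independent uniform indices $i_1,\dots,i_B$ and deploys
\[
\theta_{k+1}=\theta_k-\frac{\gamma}{B}\sum_{j=1}^B\nabla\ell_{i_j}(\theta_k;x_{i_j}^{k+1}).
\]
\end{enumerate}
\end{minipage}}
\end{center}

We judge a state $(\theta,x)$ by the learner's gradient and the agents' mean regret,
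\[
h(\theta,x)=\avi\nabla\ell_i(\theta;x_i),\qquad \Gamma(\theta,x)=\avi\Gamma_i(\theta;x_i),
\]
and call it an \emph{approximate equilibrium} when both are small. If both vanish, every agent is best responding and $\theta$ is stationary for the resulting data. Up to tie-breaking, this is the stationary performative stability of \citet{liwai24}. If the losses are $\mu$-strongly convex, $\theta$ lies within $\|h(\theta,x)\|/\mu$ of the risk minimizer for the population $x$. We write $h_k=h(\theta_k,x^k)$ and $\Gamma^k=\Gamma(\theta_k,x^k)$, and let $\cF_k$ be the history up to $(\theta_k,x^k)$.

\subsection{Examples of Losses and Revision Rules}

\begin{Exa}[Strategic Classification]\label{ex:sc}
Let $f_\theta(x)\in[0,1]$ be the probability of accepting $x$, for instance a smooth network with a sigmoid output. Agent $i$ has a fixed label $y_i\in\{0,1\}$, benefit $u_i=f_\theta$, and a cost $c_i\ge0$ with $c_i(x_i^0)=0$. The probability of misclassifying it is
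\[
\ell_i(\theta;x)=y_i+(1-2y_i)f_\theta(x).
\]
This is affine in the benefit. Agents with label $1$ help the learner when they seek acceptance, and agents with label $0$ oppose it. The game is thus neither zero-sum nor one of common interest.
\end{Exa}

\begin{Exa}[Inertial Revision]\label{ex:rev}
We have three rules in mind.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A uniformly random set of $pm$ agents switch to $b_i(\theta_k)$, and the others keep their features. This is the selection rule of \citet[Example~1]{liwai22}, with a best response in place of their gradient step.
\item Agent $i$ switches to $b_i(\theta_k)$ with probability $p_i$, independently of the others.
\item The set $\sX$ and the costs are convex, the benefits are affine in $x$, and every agent adjusts partially: $x_i^{k+1}=(1-p_i)x_i^k+p_ib_i(\theta_k)$.
\end{enumerate}
\end{Exa}

\section{Main Results}\label{sec:result}
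The first two assumptions concern the model and the loss.

\begin{assumption}[Smooth model]\label{ass:smooth}
There are $G,L>0$ such that, for all $i$ and $x$, the map $\theta\mapsto\nabla u_i(\theta;x)$ is bounded in norm by $G$ and is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Aligned loss]\label{ass:align}
There are weights $a_i\in[-1,1]$, functions $\chi_i$, and $\beta\in[0,L]$ with $\beta\|\theta_0\|\le G$, such that
\[
\ell_i(\theta;x)=\frac\beta2\|\theta\|^2+a_iu_i(\theta;x)+\chi_i(x).
\]
Moreover, the potential $\Phi(\theta):=\frac\beta2\|\theta\|^2+\avi a_iW_i(\theta)$ is bounded below.
\end{assumption}

Under Assumption~\ref{ass:smooth}, the lower bound is automatic if $\beta>0$ or the benefits are bounded. Example~\ref{ex:sc} is aligned with $a_i=1-2y_i$. In the experiments of \citet{liwai22}, the logistic loss is aligned with their logistic utility, with $a_i=-1$, but not with their linear utility.

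The next two assumptions concern the agents. Put
\[
\delta_i^k=\nabla u_i(\theta_k;x_i^{k+1})-\nabla u_i(\theta_k;x_i^k),\qquad \bar\delta_k=\avi\|\delta_i^k\|.
\]

\begin{assumption}[Inertia]\label{ass:inertia}
There are $p\in(0,1]$, $\kappa\ge1$ and rates $p_i\in[p/\kappa,\min\{1,\kappa p\}]$ such that, for all $i,k$,
\begin{align}
\EE[\delta_i^k\mid\cF_k]&=p_i\big(\nabla u_i(\theta_k;b_i(\theta_k))-\nabla u_i(\theta_k;x_i^k)\big),\label{eq:R1}\\
\EE[\Gamma_i(\theta_k;x_i^{k+1})\mid\cF_k]&\le(1-p_i)\,\Gamma_i(\theta_k;x_i^k),\label{eq:R2}\\
\EE[\bar\delta_k^2\mid\cF_k]&\le(3\kappa pG)^2.\label{eq:R3}
\end{align}
\end{assumption}

Rules (a) and (b) of Example~\ref{ex:rev} satisfy \eqref{eq:R1} and \eqref{eq:R2} with equality. Rule (c) satisfies them because $\nabla u_i$ is affine and $\Gamma_i$ is convex in $x$. Rules (a) and (c) have $\bar\delta_k\le2\kappa pG$. Rule (b) has $\EE[\bar\delta_k^2\mid\cF_k]\le4G^2(\kappa^2p^2+\kappa p/m)$, which gives \eqref{eq:R3} when $m\ge1/p$.

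\begin{assumption}[Order of the rates]\label{ass:order}
For all $i$, we have $a_i(p_i-p)\ge0$.
\end{assumption}

This holds whenever the agents share one rate. In Example~\ref{ex:sc}, it says that no qualified applicant revises faster than an unqualified one, with $p$ separating the two groups.

Let $\Delta=\Phi(\theta_0)-\inf\Phi+(\kappa-1)\Gamma^0$. The main result is the following.

\begin{center}
\fbox{\begin{minipage}{.97\linewidth}
\begin{Theorem}\label{th:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:order} hold and let $\gamma\le p/L$. For all $K,B\ge1$, Algorithm~1 satisfies
\begin{align}
\EE\|h_\sK\|^2&\le\frac{\Delta}{\gamma K}+\kappa^2G^2\Big(\frac{8\gamma L}{p}+\frac{14}{pK}\Big)+50\,\kappa^2G^2\Big(p+\Big(\frac pB\Big)^{1/3}\Big),\label{eq:main}\\
\EE\,\Gamma^\sK&\le\frac{\kappa}{p}\Big(\frac{\Gamma^0}{K}+4\gamma G^2\Big).\label{eq:regret}
\end{align}
\end{Theorem}
\end{minipage}}
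\end{center}

The step size condition does not involve the costs, and the bounds involve them only through the initial gaps. No continuity of ${\cal D}$ or of the agents' transition kernel is needed. In strategic classification, the costs disappear entirely. There $W_i\in[0,1]$, so a common rate gives $\Delta\le1$ and $\Gamma^0\le1$, and substitution yields:

\begin{Corollary}\label{cor:sc}
In Example~\ref{ex:sc}, let $f_\theta$ satisfy Assumption~\ref{ass:smooth} and let the agents follow rule {\rm(a)}. If $K\ge1/p$ and $\gamma=L^{-1}\sqrt{p/K}$, then for all costs,
\[
\EE\|h_\sK\|^2\le\frac{L+22G^2}{\sqrt{pK}}+50G^2\Big(p+\Big(\frac pB\Big)^{1/3}\Big),\qquad \EE\,\Gamma^\sK\le\frac{1+4G^2/L}{\sqrt{pK}}.
\]
\end{Corollary}

Here $pK$ is the mean number of revisions per agent. If one agent revises and one is sampled in each round, the residual is ${\cal O}(G^2m^{-1/3})$, which vanishes as the population grows.

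\paragraph{On the Residual}
Example \eqref{eq:toy} shows that no learner can make the gradient small when $p=1$. For Algorithm~1, the dependence of the residual on $p$ and $B$ is exact.

\begin{Theorem}\label{th:floor}
Let $p\in(0,1]$, $B\ge1$ and $K\ge10^6/p^2$. There is an instance, with $d$ and $m$ depending on $(p,B,K)$, that has benefits $\ip{\theta}{x}$ and satisfies Assumptions~\ref{ass:smooth}--\ref{ass:order} with $G=\kappa=1$, any $L>0$ and $\Delta=\Gamma^0=0$, such that for every $\gamma>0$,
\[
\EE\|h_\sK\|^2\ge\frac1{500}\Big(p+\Big(\frac pB\Big)^{1/3}\Big).
\]
\end{Theorem}

\paragraph{On the Order of the Rates}
Assumption~\ref{ass:order} may look backwards, since it limits the speed of the agents who are on the learner's side. However, a violation by any fixed factor destroys the benefit of inertia.

\begin{Theorem}\label{th:order}
For every $\kappa>1$ there are $c_\kappa,C_\kappa>0$ with the following property. Let $0<p\le1/\kappa$ and $K\ge C_\kappa/p$. For all sufficiently large $m$ and $B$, there is an instance in dimension $K$ with benefits $\ip{\theta}{x}$, in which agents with $a_i=1$ have rate $p$ and agents with $a_i=-1$ have rate $\kappa p$. It satisfies Assumptions~\ref{ass:smooth}--\ref{ass:inertia} with $G=1$, any $L>0$ and $\Delta=\Gamma^0=0$, yet $\EE\|h_\sK\|^2\ge c_\kappa$ for every $\gamma>0$.
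\end{Theorem}

In the construction, qualified agents adopt a new feature first, so the learner rewards it. Unqualified agents then catch up, the learner penalizes the feature, and the population moves to the next one.

\paragraph{On the Loss Function}
Among smooth losses of the acceptance probability, only the affine ones allow a guarantee for all models and costs. In particular, the cross-entropy and the squared loss do not.

\begin{Theorem}\label{th:loss}
Let $\psi\in C^2((0,1))$ be non-affine. There are a one-parameter classifier $f_\theta$ satisfying Assumption~\ref{ass:smooth}, four cost functions and a constant $c>0$ with the following property. If $u_i=f_\theta$, $\ell_i=\psi(f_\theta)$, and the agents are equally split among the four costs, then $|h(\theta,x)|^2+\Gamma(\theta,x)\ge c$ at every state $(\theta,x)$.
\end{Theorem}

\paragraph{On Finite Sensitivity}
Theorems~\ref{th:floor} and \ref{th:order} use discontinuous best responses. If the $W_i$ are smooth and the step size is adapted to their smoothness, the residual and the order condition both disappear. We record this complement, whose proof is a standard two-timescale argument \citep[cf.][]{lin} applied to $\Phi$.

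\begin{Proposition}\label{prop:smooth}
Let Assumptions~\ref{ass:smooth} and \ref{ass:align} hold, and let \eqref{eq:R2} hold with all $p_i\in[p_{\min},1]$. Suppose that each $W_i$ has a $\Lambda$-Lipschitz gradient, and put $S=\Lambda+L$. Then $\nabla\Phi(\theta)=\avi\nabla\ell_i(\theta;b_i(\theta))$, and for $0<\gamma\le p_{\min}/(5S)$,
\[
\EE\|\nabla\Phi(\theta_\sK)\|^2\le\frac{4(\Phi(\theta_0)-\inf\Phi+\Gamma^0)}{\gamma K}+16S\gamma G^2 .
\]
\end{Proposition}

Condition \eqref{eq:R2} also holds when the selected agents take a small gradient ascent step on a smooth, strongly concave utility, as in \citet{liwai22}.

\section{Proof Outline of Theorem~\ref{th:main}}\label{sec:pf}
We work under the hypotheses of Theorem~\ref{th:main}. The lemmas below are proved in Appendix~\ref{app:main}. The first is the only property of best responses that we use.

\begin{Lemma}\label{lem:env}
Each $W_i$ is $G$-Lipschitz, and for all $\theta,\theta'$,
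\[
W_i(\theta')\ge W_i(\theta)+\ip{\nabla u_i(\theta;b_i(\theta))}{\theta'-\theta}-\frac L2\|\theta'-\theta\|^2 .
\]
\end{Lemma}

To handle unequal rates, let $w_i=p_i/p$ and modify the potential to
\begin{equation}\label{eq:Psi}
\begin{split}
\Psi(\theta,x)&:=\Phi(\theta)+\avi a_i(w_i-1)\Gamma_i(\theta;x_i)\\
&\phantom{:}=\frac\beta2\|\theta\|^2+\avi a_i\big[w_iW_i(\theta)+(1-w_i)U_i(\theta;x_i)\big].
\end{split}
\end{equation}
The role of its gradient at $(\theta_k,x^k)$ is played by
\begin{equation}\label{eq:g}
g_k:=\beta\theta_k+\avi a_i\big[w_i\nabla u_i(\theta_k;b_i(\theta_k))+(1-w_i)\nabla u_i(\theta_k;x_i^k)\big].
\end{equation}
Let $h_k^+=h(\theta_k,x^{k+1})$ be the population gradient just after the agents revise.

\begin{Lemma}\label{lem:ball}
We have $\Phi\le\Psi\le\Phi+(\kappa-1)\Gamma$. Moreover,
\[
\EE[\Psi(\theta_k,x^{k+1})\mid\cF_k]\le\Psi(\theta_k,x^k),\qquad \EE[h_k^+\mid\cF_k]=(1-p)h_k+pg_k .
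\]
\end{Lemma}

The learner moves by $-\gamma h_k^+$ on average. The closed loop is therefore a perturbed heavy ball method on $\Psi$ with friction $p$, and the quantity $h_k$ that we want to bound is its momentum. Assumption~\ref{ass:order} ensures that revisions add no potential energy in expectation. Tracking the kinetic energy gives:

\begin{Lemma}\label{lem:kin}
It holds that
\[
\EE\|h_\sK\|^2\le\EE\ip{g_\sK}{h_\sK}+\frac{2G^2}{pK}+\frac{8\gamma LG^2}{p}+25\kappa^2pG^2 .
\]
\end{Lemma}

It remains to bound the work $\ip{g_k}{h_k}$ by the decrease of $\Psi$. The agents with $a_i\le0$ contribute concave kinks, which help descent. Those with $a_i>0$ contribute convex kinks. Crossing one can create an error of order $\gamma G^2$ in a single round, which is as large as the descent itself, for any $\gamma$.

We apply Lemma~\ref{lem:env} to the second group \emph{backwards over a window of $n$ rounds}. Inertia keeps $h_k$ within ${\cal O}(np)$ of its other values in the window, while the sampling noise averages to ${\cal O}(1/\sqrt{nB})$.

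\begin{Lemma}\label{lem:work}
For every integer $1\le n\le K$,
\[
\EE\ip{g_\sK}{h_\sK}\le\frac{\Delta}{\gamma K}+\kappa^2G^2\Big(25np+\frac1{\sqrt{nB}}+\frac{6n}{K}\Big).
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $n=\lceil(p^2B)^{-1/3}\rceil$. Then
\[
n\le2/p,\qquad np\le p+(p/B)^{1/3},\qquad (nB)^{-1/2}\le(p/B)^{1/3}.
\]
If $n\le K$, Lemmas~\ref{lem:kin} and \ref{lem:work} give \eqref{eq:main}. If $n>K$, then $14/(pK)\ge7$, and \eqref{eq:main} follows from the bound $\|h_k\|\le2G$ in \eqref{eq:basic} below.

By Lemma~\ref{lem:env}, each $\Gamma_i(\cdot\,;x)$ is $2G$-Lipschitz, and \eqref{eq:basic} gives $\|\theta_{k+1}-\theta_k\|\le2\gamma G$. With \eqref{eq:R2}, we obtain $\EE\,\Gamma^{k+1}\le(1-p/\kappa)\EE\,\Gamma^k+4\gamma G^2$. Summing over $k<K$ proves \eqref{eq:regret}.
\end{proof}

\paragraph{Conclusions \& Limitations}
For aligned losses and ordered revision rates, the agents' memory replaces the sensitivity condition, up to a residual whose worst-case order is $p+(p/B)^{1/3}$.

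The guarantee is first-order, holds at a random round, and concerns stability rather than performative optimality. Labels are fixed, and revising agents aim at a global best response; general gradient ascent agents are covered only by Proposition~\ref{prop:smooth}. Theorems~\ref{th:floor} and \ref{th:order} use linear benefits and a dimension that grows with $K$. We do not know the sharp residual in a fixed dimension.

\appendix

\section{Missing Proofs in Section~\ref{sec:pf}}\label{app:main}
We first collect some elementary bounds. Since $\gamma\beta\le\gamma L\le p\le1$, we have
\[
\beta\|\theta_{k+1}\|\le(1-\gamma\beta)\,\beta\|\theta_k\|+\gamma\beta G ,
\]
so $\beta\|\theta_k\|\le G$ for all $k$. Also, $h(\cdot,x)$ is $2L$-Lipschitz. It follows that
\begin{equation}\label{eq:basic}
\begin{gathered}
\|h_k\|,\ \|h_k^+\|\le2G,\qquad \|\theta_{k+1}-\theta_k\|\le2\gamma G,\\
\|h_k^+-h_k\|\le\bar\delta_k,\qquad \|h_{k+1}-h_k^+\|\le4\gamma LG\le4pG .
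\end{gathered}
\end{equation}
Write the update as $\theta_{k+1}-\theta_k=-\gamma(h_k^++\xi_k)$. Given $\cF_k$ and $x^{k+1}$, the noise $\xi_k$ has mean zero and second moment at most $G^2/B$.

\subsection{Proof of Lemma~\ref{lem:env}}
An agent can keep $b_i(\theta)$ when the model changes to $\theta'$. Hence
\[
W_i(\theta')-W_i(\theta)\ge u_i(\theta';b_i(\theta))-u_i(\theta;b_i(\theta)).
\]
The stated inequality follows from $L$-smoothness. The right side is also at least $-G\|\theta'-\theta\|$, and exchanging $\theta$ and $\theta'$ gives the Lipschitz bound. \qed

\subsection{Proof of Lemma~\ref{lem:ball}}
Assumptions~\ref{ass:inertia} and \ref{ass:order} give $0\le a_i(w_i-1)\le\kappa-1$. The bounds on $\Psi$ follow from the first line of \eqref{eq:Psi}, and its expected decrease follows from \eqref{eq:R2}. By \eqref{eq:R1} and \eqref{eq:g},
\[
\EE[h_k^+-h_k\mid\cF_k]=p\,\avi a_iw_i\big(\nabla u_i(\theta_k;b_i(\theta_k))-\nabla u_i(\theta_k;x_i^k)\big)=p(g_k-h_k),
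\]
which is the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:kin}}
By \eqref{eq:basic} and \eqref{eq:R3}, $\EE\|h_{k+1}-h_k\|^2\le(7\kappa pG)^2$. Expand
\[
\|h_{k+1}\|^2=\|h_k\|^2+2\ip{h_k}{h_k^+-h_k}+2\ip{h_k}{h_{k+1}-h_k^+}+\|h_{k+1}-h_k\|^2 .
\]
Using Lemma~\ref{lem:ball} for the second term and \eqref{eq:basic} for the third, we obtain
\[
\EE\|h_{k+1}\|^2\le\EE\|h_k\|^2+2p\,\EE\ip{h_k}{g_k-h_k}+16\gamma LG^2+49\kappa^2p^2G^2 .
\]
Sum over $k<K$, divide by $2pK$, and use $\|h_0\|^2\le4G^2$. \qed

\subsection{Proof of Lemma~\ref{lem:work}}
Split $\Psi=\Psi_\cup+\Psi_\cap$ and $g_k=v_k+s_k$, where
\[
\Psi_\cup(\theta)=\frac1m\sum_{i:\,a_i>0}a_iw_iW_i(\theta),\qquad v_k=\frac1m\sum_{i:\,a_i>0}a_iw_i\nabla u_i(\theta_k;b_i(\theta_k)).
\]
The function $\Psi_\cup$ does not depend on $x$ and is $\kappa G$-Lipschitz. Also, $\|v_k\|\le\kappa G$.

\paragraph{The concave part.}
Let $s_k^+$ be $s_k$ with $x^k$ replaced by $x^{k+1}$. In $\Psi_\cap$, an agent with $a_i>0$ contributes only the smooth term $a_i(1-w_i)U_i$. An agent with $a_i<0$ has $w_i\le1$, so it contributes $a_i$ times a convex combination of $W_i$ and $U_i$. In either case, the absolute values of its coefficients sum to at most $\kappa$. Thus
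\[
\|s_k\|\le2\kappa G,\qquad \|s_k^+-s_k\|\le\kappa\bar\delta_k .
\]
Each $W_i$ enters $\Psi_\cap$ with a nonpositive coefficient. Lemma~\ref{lem:env}, Assumption~\ref{ass:smooth} and $\beta\le L$ therefore give
\[
\Psi_\cap(\theta_{k+1},x^{k+1})\le\Psi_\cap(\theta_k,x^{k+1})+\ip{s_k^+}{\theta_{k+1}-\theta_k}+\kappa L\|\theta_{k+1}-\theta_k\|^2 .
\]
The last term is at most $4\gamma\kappa pG^2$. The middle term has expectation $-\gamma\EE\ip{s_k^+}{h_k^+}$, and
\[
\EE\big|\ip{s_k^+}{h_k^+}-\ip{s_k}{h_k}\big|\le4\kappa G\,\EE\bar\delta_k\le12\kappa^2pG^2 .
\]
Lemma~\ref{lem:ball} gives $\EE\Psi_\cap(\theta_k,x^{k+1})\le\EE\Psi_\cap(\theta_k,x^k)$. Summing over $k<K$, we get
\begin{equation}\label{eq:cap}
\gamma\sum_{k<K}\EE\ip{s_k}{h_k}\le\Psi_\cap(\theta_0,x^0)-\EE\Psi_\cap(\theta_K,x^K)+16\gamma K\kappa^2pG^2 .
\end{equation}

\paragraph{The convex part.}
For $n\le k<K$, write
\[
\theta_k-\theta_{k-n}=-\gamma n(h_k+r_k),\qquad r_k=\frac1n\sum_{j=k-n}^{k-1}\big(h_j^+-h_k+\xi_j\big).
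\]
By \eqref{eq:basic} and \eqref{eq:R3}, $\EE\|h_j^+-h_k\|\le7\kappa npG$ for each $j$ in this window. The $\xi_j$ are martingale differences, so
\[
\EE\|r_k\|\le7\kappa npG+G/\sqrt{nB}.
\]
Lemma~\ref{lem:env} with $\theta=\theta_k$ and $\theta'=\theta_{k-n}$ gives, on every sample path,
\[
\Psi_\cup(\theta_k)-\Psi_\cup(\theta_{k-n})\le\ip{v_k}{\theta_k-\theta_{k-n}}+\frac{\kappa L}2(2\gamma Gn)^2 .
\]
The vector $v_k$ is correlated with the noise in the window, so we use only $|\ip{v_k}{r_k}|\le\kappa G\|r_k\|$. Dividing by $n$ and using $\gamma L\le p$, we obtain
\begin{equation}\label{eq:window}
\gamma\EE\ip{v_k}{h_k}\le\frac1n\EE\big[\Psi_\cup(\theta_{k-n})-\Psi_\cup(\theta_k)\big]+\gamma\kappa^2G^2\Big(9np+\frac1{\sqrt{nB}}\Big).
\end{equation}
The differences telescope. By the Lipschitz bound on $\Psi_\cup$,
\begin{align*}
\frac1n\sum_{k=n}^{K-1}\big[\Psi_\cup(\theta_{k-n})-\Psi_\cup(\theta_k)\big]
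&=\frac1n\sum_{j=0}^{n-1}\big[\Psi_\cup(\theta_j)-\Psi_\cup(\theta_{K-n+j})\big]\\
&\le\Psi_\cup(\theta_0)-\Psi_\cup(\theta_K)+4\gamma\kappa G^2n .
\end{align*}
For each $k<n$ we have $\ip{v_k}{h_k}\le2\kappa G^2$. Adding these terms to the sum of \eqref{eq:window} yields
\begin{equation}\label{eq:cup}
\gamma\sum_{k<K}\EE\ip{v_k}{h_k}\le\Psi_\cup(\theta_0)-\EE\Psi_\cup(\theta_K)+\gamma K\kappa^2G^2\Big(9np+\frac1{\sqrt{nB}}+\frac{6n}K\Big).
\end{equation}
Finally, add \eqref{eq:cap} and \eqref{eq:cup}. By Lemma~\ref{lem:ball}, $\Psi(\theta_0,x^0)-\Psi(\theta_K,x^K)\le\Delta$. Dividing by $\gamma K$ and using $p\le np$ proves the lemma. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{th:floor}}
\paragraph{The instance.}
Let $\sX=\{x\in\RR^d:x\ge0,\ \|x\|\le1\}$, $u_i(\theta;x)=\ip{\theta}{x}$, $\ell_i=a_iu_i$ and $\theta_0=0$. There are $m=4d\ge1/p$ agents, who follow rule (b) with rate $p$.
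\begin{itemize}[leftmargin=6mm,itemsep=0pt]
\item There are $2d$ \emph{free} agents. They have $a_i=1$, zero cost and $x_i^0=0$.
\item For each $j\le d$ there are two \emph{pinned} agents, one with $a_i=1$ and one with $a_i=-1$. They start at $e_j$, and their cost is zero there and infinite elsewhere.
\end{itemize}
The pinned agents cancel in $h$ and $\Phi$, so they only supply sampling noise. We have $\Phi(\theta)=\frac12\|[\theta]_+\|$, and the assumptions hold with the stated constants. The law of $(\theta_k/\gamma,x^k)_k$ does not depend on $\gamma$, so we take $\gamma=1$.

Let $R_k=\|[\theta_k]_+\|$. The best response of the free agents in round $k$ is $z_k=[\theta_k]_+/R_k$, with $z_k=0$ if $R_k=0$. For $k<0$, set $\theta_k=z_k=0$ and $R_k=0$. Below, $o(1)$ refers to $d\to\infty$ with $p,B,K$ fixed.

Let $E$ be the event that no pinned pair is sampled more than once among all $KB$ draws. Then $\PP(E^c)\le(KB)^2/d$. Since $\|\theta_k\|\le K$ always, $E^c$ contributes $o(1)$ to every expectation below.

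Free agents put weight only on coordinates that have been positive, and sampling a free agent can only lower $\theta$. So, on $E$, each coordinate is zero until its pair is sampled, then becomes $\pm1/B$, and never increases afterwards. In particular, $R_K\le\sqrt{K/B}$ on $E$.

\paragraph{Step 1: reduction to the mean work.}
We have $h_{k+1}=(1-p)h_k+\frac p2z_k+\eta_k$, where $\EE\|\eta_k\|^2\le2/m$ because the agents revise independently. Define $\bar h_0=0$ and $\bar h_{k+1}=(1-p)\bar h_k+\frac p2z_k$. Then $\EE\|h_k-\bar h_k\|^2=o(1)$ for $k\le K$, and $\|\bar h_k\|\le\frac12$. Put
\[
P=\frac1K\sum_{k<K}\EE\ip{z_k}{\bar h_{k+1}}=\frac p2\sum_{l\ge0}(1-p)^l\,\EE\ip{z_\sK}{z_{\sK-l}} .
\]
All these vectors are nonnegative, so
\[
\|\bar h_{k+1}\|^2-(1-p)^2\|\bar h_k\|^2=\frac p2\ip{z_k}{\bar h_{k+1}+(1-p)\bar h_k}\ge\frac p2\ip{z_k}{\bar h_{k+1}} .
\]
Summing over $k<K$ and using $1-(1-p)^2\le2p$, we get
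\begin{equation}\label{eq:lb0}
\EE\|h_\sK\|^2\ge\frac P4-\frac1{8pK}-o(1).
\end{equation}
Fix an integer $1\le n\le2/p$, and let $\rho=\sqrt{2n/B}$ and $q=\PP(R_\sK<\rho)$. We bound $P$ in two ways.

\paragraph{Step 2: when $R_k$ is large, best responses persist.}
Work on $E$ and let $0\le l<n$. At most $lB$ coordinates increase between times $k-l$ and $k$, and each of them is at most $1/B$. Every other coordinate was at least as large at time $k-l$ as at time $k$. Hence
\[
\ip{[\theta_k]_+}{[\theta_{k-l}]_+}\ge R_k^2-l/B .
\]
Let $M_k=\max\{R_k,\rho\}$. If $R_k\ge\rho$, the right side is at least $R_k^2/2$, so $\ip{z_k}{z_{k-l}}\ge M_k/(2M_{k-l})$. If $R_k<\rho$, then $M_k/M_{k-l}\le1$. In both cases,
\[
2\ip{z_k}{z_{k-l}}+\one\{R_k<\rho\}\ge M_k/M_{k-l}.
\]
The product of the right sides over $0\le k<K$ telescopes to $\prod_{k=K-l}^{K-1}(M_k/\rho)\ge1$. By the inequality of arithmetic and geometric means, their average is at least $1$. Thus $\EE\ip{z_\sK}{z_{\sK-l}}\ge(1-q)/2-o(1)$. Since $1-(1-p)^n\ge1-e^{-np}\ge np/3$ for $np\le2$, we conclude that
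\begin{equation}\label{eq:lb1}
P\ge\frac{(1-q)\,np}{12}-o(1).
\end{equation}

\paragraph{Step 3: when $R_k$ is small, noise raises the potential.}
Let $N_k$ be the number of draws in round $k$ that hit a pinned agent with $a_i=-1$. It is binomial with parameters $(B,1/4)$ and independent of $\cF_k$. Let $\hat h_k$ be the contribution of the free agents to the batch gradient. It is nonnegative, and its mean given $\cF_k$ and $x^{k+1}$ is $h_{k+1}$. The quantity $R_k'=\|[\theta_k-\hat h_k]_+\|=\max_{x\in\sX}\ip{x}{\theta_k-\hat h_k}$ satisfies
\[
R_k-\ip{z_k}{\hat h_k}\le R_k'\le R_k .
\]
On $E$, the newly sampled coordinates vanish in both $\theta_k$ and $\hat h_k$, so $R_{k+1}^2=(R_k')^2+N_k/B^2$. If $R_k<\rho$, then $R_{k+1}+R_k'\le3\rho$. Therefore, on $E$,
\[
R_{k+1}-R_k\ge-\ip{z_k}{\hat h_k}+\one\{R_k<\rho\}\frac{N_k}{3\rho B^2}.
\]
Average over $k<K$, take expectations, and use $R_K\le\sqrt K$ on $E$. This gives
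\begin{equation}\label{eq:lb2}
P\ge\frac{q}{12\sqrt{2nB}}-\frac1{\sqrt K}-o(1).
\end{equation}

\paragraph{Step 4: conclusion.}
Let $F=(p/B)^{1/3}$. Suppose first that $F\ge p$, that is, $p^2B\le1$, and take $n=\lceil(p^2B)^{-1/3}\rceil$. Then $F\le np\le2F\le2$ and $2nB\le4/F^2$. Using \eqref{eq:lb1} if $q\le\frac12$ and \eqref{eq:lb2} otherwise, we get $P\ge F/48-K^{-1/2}-o(1)$.

For any $p$ and $B$, on $E$ we have $\|z_k\|=1$ whenever $N_{k-1}\ge1$, which has probability at least $1/4$ for $k\ge1$. The term $l=0$ of $P$ then gives $P\ge p/16-o(1)$. In all cases,
\[
P\ge\frac{\max\{p,F\}}{48}-\frac1{\sqrt K}-o(1).
\]
By \eqref{eq:lb0},
\[
\EE\|h_\sK\|^2\ge\frac{p+F}{384}-\frac1{4\sqrt K}-\frac1{8pK}-o(1).
\]
For $K\ge10^6/p^2$ and large $d$, this is at least $(p+F)/500$. \qed

\subsection{Proof of Theorem~\ref{th:order}}
Let $\zeta=(1-1/\kappa)/4$ and $C_\kappa=3/\zeta$. Define
\[
\sigma_0(t)=1-(1-p)^t,\qquad \sigma_1(t)=1-(1-\kappa p)^t,\qquad H(t)=\frac{\sigma_0(t)-\omega\sigma_1(t)}{1+\omega}.
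\]
Here $\omega\in[1-2\zeta,1-\zeta]$ is chosen so that no partial sum $\sum_{l=1}^tH(l)$ with $t\ge1$ vanishes. This excludes only countably many values.

\paragraph{The instance.}
Let $\sX=\{0,e_1,\dots,e_K\}\subset\RR^K$, $u_i=\ip{\theta}{x}$, $\ell_i=a_iu_i$, $c_i=0$, $\theta_0=0$ and $x_i^0=0$. Ties are broken in the order $e_1,\dots,e_K,0$. There are $\lceil m/(1+\omega)\rceil$ agents with $a_i=1$ and rate $p$. The rest have $a_i=-1$ and rate $\kappa p$. All follow rule (b). The first group is a majority, so $\Phi$ is a positive multiple of $\max\{0,\max_j\ip{\theta}{e_j}\}$. Hence $\Delta=\Gamma^0=0$. As before, we may take $\gamma=1$.

\paragraph{The deterministic system.}
First replace the population shares and the batch gradient by their means, with group sizes in the ratio $1:\omega$. Suppose that an unused feature $e_j$ becomes the best response and remains so for $t$ rounds. The shares of the two groups that hold it are then $\sigma_0(t)$ and $\sigma_1(t)$. So coordinate $j$ of $h$ is $H(t)$, and coordinate $j$ of $\theta$ is $-\sum_{l=1}^tH(l)$.

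Let $n=1+\lfloor\zeta/(\kappa p)\rfloor$. For $1\le t\le n$ we have $\sigma_0(t)\le pt$ and $\sigma_1(t)\ge(1-\zeta)\kappa pt$. Since $\omega(1-\zeta)-1/\kappa\ge\zeta$, it follows that
\begin{equation}\label{eq:early}
H(t)\le-\frac{\zeta\kappa pt}2\quad(1\le t\le n),\qquad\text{and so}\qquad \sum_{t=1}^nH(t)^2\ge\frac{\zeta^5}{12\kappa p}.
\end{equation}
On the other hand, $(1+\omega)\sum_{l=1}^tH(l)\ge\zeta t-1/p$. So there is a first time $T$ at which the partial sum is positive, and $n<T\le2/(\zeta p)$. Coordinate $j$ of $\theta$ is positive for $1\le t<T$ and negative at $t=T$. Moreover, $H(T)>0$.

At time $T$ the agents abandon $e_j$. After $l$ further rounds, coordinate $j$ of $h$ is
\[
\frac{(1-p)^l\sigma_0(T)-\omega(1-\kappa p)^l\sigma_1(T)}{1+\omega}\ge(1-p)^lH(T)>0 .
\]
Thus coordinate $j$ of $\theta$ stays negative, and $e_j$ is never chosen again. By induction, $e_1,e_2,\dots$ are the best response for $T$ rounds each.

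Since $K\ge T+1$, the times $1,\dots,K-1$ contain at least $K/(2T)\ge K\zeta p/4$ complete periods. By \eqref{eq:early}, the deterministic system satisfies $K^{-1}\sum_{k<K}\|h_k\|^2\ge\zeta^6/(48\kappa)$.

\paragraph{The stochastic system.}
Unused coordinates of $\theta$ are exactly zero in both systems. In the deterministic system, the used coordinates are nonzero and at most one is positive. A small perturbation of the used coordinates therefore leaves the best response unchanged. By induction on $k\le K$ and the weak law of large numbers, the shares and the iterates converge in probability to their deterministic values as $m,B\to\infty$. Since $\|h_k\|\le1$, the expectations converge too. The theorem follows with $c_\kappa=\zeta^6/(50\kappa)$. \qed

\subsection{Proof of Theorem~\ref{th:loss}}
Choose $f_*\in(0,1)$ with $\psi''(f_*)\ne0$. A feature is a pair $x=(j,t)\in\{0,1,2,3\}\times[-1,1]$. An agent of type $j$ has cost $t^2/2$ at $(j,t)$ and cannot change $j$. For a small $\eta>0$, put
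\[
\phi=\theta-j\pi/2,\qquad s=\eta(1+\cos\phi),\qquad f_\theta(j,t)=f_*+\eta^2\sin\phi+ts-s^2/2 .
\]
This classifier takes values in a compact subset of $(0,1)$ and satisfies Assumption~\ref{ass:smooth}. The utility is $f_*+\eta^2\sin\phi-(t-s)^2/2$. Hence the best response is $t=s$, and the regret is $(t-s)^2/2$. At the best response,
\[
\nabla f_\theta=\eta^2\cos\phi,\qquad f_\theta=f_*+\eta^2\big(\sin\phi+\tfrac12(1+\cos\phi)^2\big).
\]
Over the four types, $\cos\phi$, $\sin\phi\cos\phi$ and $\cos^3\phi$ average to $0$, while $\cos^2\phi$ averages to $\frac12$. Expand $\psi'$ at $f_*$ in $\nabla\ell_i=\psi'(f_\theta)\nabla f_\theta$. When all agents best respond, this gives
\[
h=\tfrac12\psi''(f_*)\,\eta^4+o(\eta^4)\qquad\text{as }\eta\to0,\text{ uniformly in }\theta .
\]
Fix $\eta$ so that the absolute value of this expression is at least some $c_1>0$ for all $\theta$.

The map $t\mapsto\psi'(f_\theta)\nabla f_\theta$ is $C$-Lipschitz for some $C$, uniformly in $\theta$ and $j$. By the Cauchy--Schwarz inequality, every state of finite regret satisfies
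\[
|h(\theta,x)|\ge c_1-C\sqrt{2\Gamma(\theta,x)} .
\]
Hence $|h|^2+\Gamma\ge c_1^2/(1+2C^2)$ at every state. \qed

\section{Proof of Proposition~\ref{prop:smooth}}
The function $\Gamma_i(\cdot\,;b_i(\theta))$ is minimized at $\theta$, so $\nabla W_i(\theta)=\nabla u_i(\theta;b_i(\theta))$. This gives the formula for $\nabla\Phi$, and also $h=\nabla\Phi-\avi a_i\nabla\Gamma_i$. Each $\Gamma_i(\cdot\,;x)$ is nonnegative and $S$-smooth, so $\|\nabla\Gamma_i\|^2\le2S\Gamma_i$. With ${\cal L}=\Phi+\Gamma$, we obtain
\[
\|h-\nabla\Phi\|^2\le2S\Gamma,\qquad \|h-\nabla{\cal L}\|^2\le8S\Gamma .
\]
Consequently,
\[
\ip{\nabla{\cal L}}{h}\ge\tfrac12\|h\|^2-4S\Gamma\ge\tfrac14\|\nabla\Phi\|^2-5S\Gamma .
\]
The function ${\cal L}$ is $2S$-smooth in $\theta$. Since $\gamma\beta\le1$, we have $\|\theta_{k+1}-\theta_k\|\le2\gamma G$ as in Appendix~\ref{app:main}. Therefore
\[
\EE{\cal L}(\theta_{k+1},x^{k+1})\le\EE{\cal L}(\theta_k,x^{k+1})-\frac\gamma4\EE\|\nabla\Phi(\theta_k)\|^2+5\gamma S\,\EE\Gamma(\theta_k,x^{k+1})+4S\gamma^2G^2 .
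\]
By \eqref{eq:R2} and $5\gamma S\le p_{\min}$, we have $(1+5\gamma S)\,\EE\Gamma(\theta_k,x^{k+1})\le\EE\,\Gamma^k$. So the first and third terms on the right sum to at most $\EE{\cal L}(\theta_k,x^k)$. Summing over $k<K$ and using ${\cal L}\ge\inf\Phi$ proves the bound. \qed

\end{document}
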